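# A One-Step Proof of Exactness for Dense Subgraphs with Sparse Cut

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Miyauchi and Kakimura (CIKM 2018) proved that, in a graph with positive edge weights, one linear program followed by threshold rounding finds a vertex subset maximizing the density minus $\alpha$ times the average cut, for any $\alpha\ge 0$. We give a shorter proof. It subtracts the smallest positive coordinate of an optimal solution from all of its positive coordinates, once, and applies a single inequality to the result. No integration, sorting, averaging, induction, or duality is needed. The proof also shows that the support of any optimal solution is already an optimal subset, so the search over thresholds can be omitted. For rational input, the algorithm runs in polynomial time. For completeness, we use classical techniques to recover the guarantees of their flow-based method, with a different outer loop.

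## CCS CONCEPTS

• **Mathematics of computing → Graph algorithms; Discrete optimization;**

## KEYWORDS

Graphs; community detection; densest subgraph; linear programming; exact algorithms

## 1 INTRODUCTION

A community in a graph should contain many edges and be left by few. Classical quality functions measure only one of these two properties: the density rewards internal edges, while the average cut penalizes boundary edges.

To make this precise, let $G=(V,E,w)$ be a simple undirected graph with positive edge weights, $n$ vertices, and $m\ge1$ edges. For $S\subseteq V$, write $w_{\rm in}[S]$ for the total weight of the edges with both ends in $S$, and $w_{\rm cut}[S]$ for that of the edges with exactly one end in $S$. Miyauchi and Kakimura [12] combined the two measures through a parameter $\alpha\ge0$:

$$
f_\alpha(S)=\frac{w_{\rm in}[S]-\alpha\cdot w_{\rm cut}[S]}{|S|}.
$$

**Problem 1** (Dense subgraph with sparse cut [12]). *Maximize $f_\alpha(S)$ over all nonempty $S\subseteq V$.*

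The case $\alpha=0$ is the densest subgraph problem. The main theorem of [12], Theorem 1 there, states that an LP-based algorithm solves Problem 1 exactly in polynomial time.

### 1.1 Our Contribution

This note does two things.

- (i) We give a short proof of that theorem, for the same LP and the same algorithm, for all positive weights and all $\alpha\ge0$. As usual, the running-time claim assumes rational input.
- (ii) We recover the guarantees of the flow-based method [12, Theorem 2]: polynomial time for rational input, and $O(n^3)$ time on a uniform-cost RAM for unweighted graphs.

(i) Earlier proofs by threshold rounding express the LP objective as an average over all level sets of a solution, and conclude that some level set is good. We examine only the support. Removing one layer from an optimal solution leaves a nonnegative vector, and after rescaling that vector cannot beat the optimum. This fact alone forces the removed layer to be optimal. Table 1 compares the arguments. The only external result we use is that linear programs can be solved in polynomial time.

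**Table 1: Ingredients of the exactness proofs.**

| Proof | Ingredients |
|---|---|
| Threshold integration [3, 10, 12] | Indicator functions of a threshold, two integral identities, and averaging; [12] also invokes [3] for $\alpha=0$ |
| Lovász extension [2, 11] | Sorting, expansion of the numerator and denominator along the chain of level sets, identification of the LP objective with that expansion, and averaging |
| Section 3.1 | One subtraction and one homogeneous inequality |

(ii) We keep the network of [12] but replace its binary search with Newton steps. This part uses known techniques and is independent of (i). We do not revisit the approximation results of [12].

### 1.2 Related Work

The LP for $\alpha=0$ and its analysis by integration are due to Charikar [3]. The proof in [12] extends that analysis, and the survey by Lanciano et al. [10] also presents the integral proof. Bühler et al. [2] proved a general tightness theorem for ratios of nonnegative set functions, using the chain expansion of the Lovász extension [11].

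The closest earlier result is by Balalau et al. [1]. For $\alpha=0$, they showed that the support of an optimal LP solution is a densest subgraph; the survey [10] describes their analysis as more sophisticated than the integral proof. We claim neither that conclusion nor the operation of subtracting a layer as new. The operation is the first step of the usual chain expansion, and perturbing an optimum is a standard polyhedral device. As we recall it, the analysis in [1] also removes layers, inductively, although we have not compared the two proofs line by line. Our point is that a single removal proves both the exactness of the LP and the optimality of the support, with the cut term present.

Flow methods for the densest subgraph problem go back to Picard and Queyranne [13] and Goldberg [7], and Gallo et al. [6] gave a parametric algorithm. The iteration in Section 3.2 is Dinkelbach's [5]. Huang et al. [8] analyzed it for a class of problems containing Problem 1 and obtained the bound of $n+1$ iterations. The factor-four argument that we use for unweighted graphs is Radzik's [14].

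## 2 DENSE SUBGRAPH WITH SPARSE CUT

Denote the numerator of $f_\alpha$ by

$$
g(S)=w_{\rm in}[S]-\alpha\cdot w_{\rm cut}[S],
$$

so that $g(\emptyset)=0$. Let $\mathbf 1_S$ be the indicator vector of $S$. For $\mathbf y\in\mathbb R^V_{\ge0}$, put $\|\mathbf y\|=\sum_{v\in V}y_v$ and

$$
F(\mathbf y)=\sum_{e=\{u,v\}\in E}w_e\bigl(\min\{y_u,y_v\}-\alpha\,|y_u-y_v|\bigr).
$$

By definition, $F(\mathbf 1_S)=g(S)$, and $F(c\mathbf y)=cF(\mathbf y)$ for every $c\ge0$.

## 3 EXACT ALGORITHMS

Section 3.1 contains the complete proof of the main theorem. Section 3.2 treats the flow-based method.

### 3.1 LP-Based Algorithm

The linear program of [12] is

$$
\begin{aligned}
\text{LP:}\quad\max\quad&\sum_{e\in E}w_e(x_e-\alpha z_e)\\
\text{s.t.}\quad&x_e\le y_u,\quad x_e\le y_v&&(e=\{u,v\}\in E),\\
&y_u-y_v\le z_e,\quad y_v-y_u\le z_e&&(e=\{u,v\}\in E),\\
&\textstyle\sum_{v\in V}y_v=1,\qquad \mathbf x,\mathbf y,\mathbf z\ge\mathbf 0.
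\end{aligned}
$$

> **Algorithm 1: LP-based algorithm [12]**
>
> 1. Compute an optimal solution $(\mathbf x^*,\mathbf y^*,\mathbf z^*)$ of LP.
> 2. Among the sets $S(r)=\{v\in V\mid y^*_v\ge r\}$ with $0\le r\le\max_v y^*_v$, return one with the largest value of $f_\alpha$.

For fixed $\mathbf y$, a best choice of the other variables is $x_e=\min\{y_u,y_v\}$ and $z_e=|y_u-y_v|$, which gives the objective value $F(\mathbf y)$. Hence the optimal value $\lambda$ of LP is the maximum of $F$ on the simplex $\{\mathbf y\ge\mathbf 0 : \|\mathbf y\|=1\}$, and $F(\mathbf y^*)=\lambda$. Scaling gives

$$
F(\mathbf y)\le\lambda\,\|\mathbf y\|\qquad\text{for all }\mathbf y\in\mathbb R^V_{\ge0}.\tag{1}
$$

We apply this inequality twice.

**Lemma 1.** *Every nonempty $T\subseteq V$ satisfies $f_\alpha(T)\le\lambda$.*

PROOF. Take $\mathbf y=\mathbf 1_T$ in (1). $\square$

**Lemma 2.** *The support $S=\{v\in V\mid y^*_v>0\}$ satisfies $f_\alpha(S)\ge\lambda$.*

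PROOF. Let $\varepsilon=\min_{v\in S}y^*_v>0$, and lower every coordinate in $S$ by $\varepsilon$. On an edge inside $S$, the minimum drops by $\varepsilon$ and the difference is unchanged. On an edge leaving $S$, the minimum stays zero and the absolute difference drops by $\varepsilon$. Other edges are unaffected. The new vector is nonnegative, so (1) gives

$$
\lambda-\varepsilon\,g(S)=F(\mathbf y^*-\varepsilon\mathbf 1_S)\le\lambda\,(1-\varepsilon|S|).
$$

That is, $g(S)\ge\lambda|S|$. $\square$

The two lemmas yield the main theorem.

**Theorem 1.** *For any positive edge weights and any $\alpha\ge0$, Algorithm 1 returns an optimal solution to Problem 1. Moreover, the support of $\mathbf y^*$ is itself optimal. If $w$ and $\alpha$ are rational, the algorithm runs in polynomial time.*

PROOF. The support is optimal by Lemmas 1 and 2. It equals $S(\varepsilon)$, so it is one of the candidates in Step 2. Step 1 takes polynomial time because LP has $O(m+n)$ variables and constraints, and a rational linear program can be solved in time polynomial in its encoding length [9]. Step 2 only needs to test the $n$ values $r=y^*_v$. $\square$

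### 3.2 Flow-Based Algorithm

Let $d(v)$ be the weighted degree of $v$. For $\beta\ge0$, the network of [12] has vertex set $V\cup\{s,t\}$ and the following arcs:

- $(s,v)$ with capacity $d(v)/2$, for each $v\in V$;
- $(v,t)$ with capacity $\beta$, for each $v\in V$;
- $(u,v)$ and $(v,u)$, each with capacity $(\frac12+\alpha)w_e$, for each $e=\{u,v\}\in E$.

Since $\sum_{v\in T}d(v)/2=w_{\rm in}[T]+w_{\rm cut}[T]/2$, the cut with source side $\{s\}\cup T$ has capacity

$$
\sum_{v\in V\setminus T}\frac{d(v)}2+\Bigl(\frac12+\alpha\Bigr)w_{\rm cut}[T]+\beta|T|
=w_{\rm in}[V]-\bigl(g(T)-\beta|T|\bigr).
$$

One minimum cut therefore maximizes $g(T)-\beta|T|$ over all $T\subseteq V$.

The binary search printed in [12] tests whether the minimum capacity is at most $w_{\rm in}[V]$. The choice $T=\emptyset$ always passes this test, so that search must be amended to exclude the empty set. We use the following loop instead.

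> **Algorithm 2: Flow-based algorithm with Newton steps**
>
> 1. Set $S\leftarrow V$.
> 2. With $\beta=f_\alpha(S)$, find $T\subseteq V$ maximizing $g(T)-\beta|T|$ by a minimum cut.
> 3. If $g(T)\le\beta|T|$, return $S$. Otherwise set $S\leftarrow T$ and go to Step 2.

The value $\beta$ starts at $f_\alpha(V)>0$ and strictly increases, so the capacities are nonnegative and the loop ends. When it ends, no nonempty set has value above $\beta$, so the output is optimal. It remains to count the iterations.

**Lemma 3.** *The number $k$ of updates of $S$ is at most $n$. If $G$ is unweighted and $q\alpha$ is an integer for a positive integer $q$, then $4^{k-1}\le qmn^3$.*

PROOF. Assume $k\ge1$. Let $S_0=V,S_1,\dots,S_k$ be the successive sets, and put $n_i=|S_i|$ and $\delta_i=f_\alpha(S_i)-f_\alpha(S_{i-1})>0$. For $1\le i<k$, the set $S_i$ maximizes $g(T)-f_\alpha(S_{i-1})|T|$. Comparing it with $T=S_{i+1}$ gives

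$$
n_i\delta_i\ge n_{i+1}(\delta_i+\delta_{i+1}).\tag{2}
$$

Thus $n_1>\dots>n_k\ge1$, and $k\le n$.

Squaring (2) and using $(\delta_i+\delta_{i+1})^2\ge4\delta_i\delta_{i+1}$, we get $n_i^2\delta_i\ge4n_{i+1}^2\delta_{i+1}$. In the unweighted case, $n_1^2\delta_1\le n^2m$. Also, $qn_kn_{k-1}\delta_k$ is a positive integer, so $n_k^2\delta_k\ge1/(qn)$. The second claim follows. $\square$

For fixed rational $\alpha$, this already gives $O(\log n)$ iterations on unweighted graphs. A standard rounding of the parameter removes the dependence on $\alpha$.

**Lemma 4.** *Let $G$ be unweighted and $N=mn$. With $O(N)$ arithmetic operations, $\alpha$ can be replaced by a rational $\alpha'\in[0,N+1]$ with denominator at most $2N^3$, without changing the optimal sets.*

PROOF. The sign of $f_\alpha(S)-f_\alpha(T)$ is that of $a-\alpha b$ for integers $a,b$ that do not depend on $\alpha$ and satisfy $|a|,|b|\le N$. For $\alpha\ge0$, this sign is determined by how $\alpha$ compares with the members of

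$$
R=\{a/b\mid a\in\{0,\dots,N\},\ b\in\{1,\dots,N\}\}.
$$

The largest member not exceeding $\alpha$ is $\rho=\max_{1\le b\le N}\min\{\lfloor\alpha b\rfloor,N\}/b$. Take $\alpha'=\rho$ if $\rho=\alpha$, and $\alpha'=\rho+1/(2N^2)$ otherwise. Distinct members of $R$ differ by at least $1/N^2$, so $\alpha'$ compares with each of them as $\alpha$ does. $\square$

As in [12], we use the result of Cheriyan et al. [4] that a maximum flow, and hence a minimum cut, in a network with $\nu$ vertices can be computed in $O(\nu^3/\log\nu)$ time on a uniform-cost RAM.

**Theorem 2.** *For positive rational weights and rational $\alpha\ge0$, Algorithm 2 solves Problem 1 in polynomial time, using at most $n+1$ minimum cuts. For unweighted graphs, after the replacement in Lemma 4, the total time is $O(n^3)$ on a uniform-cost RAM, independently of $\alpha$.*

PROOF. Each $\beta$ is a value of $f_\alpha$ and so has polynomial encoding length. The first claim thus follows from Lemma 3. For unweighted graphs, the replacement costs $O(mn)=O(n^3)$ time. Lemma 3 with $q\le2N^3$ then bounds the number of iterations by $O(\log n)$, and each takes $O(n^3/\log n)$ time. $\square$

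## 4 CONCLUSION

The exactness of the LP of Miyauchi and Kakimura follows from the single inequality $F(\mathbf y)\le\lambda\|\mathbf y\|$. Applied to indicator vectors, it shows that no subset has value above $\lambda$. Applied to an optimal solution with its bottom layer removed, it shows that the support has value $\lambda$. The argument covers every $\alpha\ge0$ at once and makes the threshold search unnecessary.

## REFERENCES

[1] O. D. Balalau, F. Bonchi, T.-H. H. Chan, F. Gullo, and M. Sozio. 2015. Finding subgraphs with maximum total density and limited overlap. In *Proc. WSDM '15*. 379–388.

[2] T. Bühler, S. S. Rangapuram, S. Setzer, and M. Hein. 2013. Constrained fractional set programs and their application in local clustering and community detection. In *Proc. ICML '13*. arXiv:1306.3409.

[3] M. Charikar. 2000. Greedy approximation algorithms for finding dense components in a graph. In *Proc. APPROX '00*. 84–95.

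[4] J. Cheriyan, T. Hagerup, and K. Mehlhorn. 1996. An $o(n^3)$-time maximum-flow algorithm. *SIAM J. Comput.* 25, 6, 1144–1170.

[5] W. Dinkelbach. 1967. On nonlinear fractional programming. *Management Sci.* 13, 7, 492–498.

[6] G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. 1989. A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.* 18, 1, 30–55.

[7] A. V. Goldberg. 1984. *Finding a maximum density subgraph*. Technical report, University of California, Berkeley.

[8] Y. Huang, D. F. Gleich, and N. Veldt. 2024. Densest subhypergraph: Negative supermodular functions and strongly localized methods. In *Proc. WWW '24*. arXiv:2310.13792.

[9] L. G. Khachiyan. 1979. A polynomial algorithm in linear programming. *Soviet Math. Dokl.* 20, 191–194.

[10] T. Lanciano, A. Miyauchi, A. Fazzone, and F. Bonchi. 2024. A survey on the densest subgraph problem and its variants. *ACM Comput. Surv.* 56, 8. arXiv:2303.14467.

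[11] L. Lovász. 1983. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 235–257.

[12] A. Miyauchi and N. Kakimura. 2018. Finding a dense subgraph with sparse cut. In *Proc. CIKM '18*. doi:10.1145/3269206.3271720.

[13] J.-C. Picard and M. Queyranne. 1982. A network flow solution to some nonlinear 0-1 programming problems, with applications to graph theory. *Networks* 12, 2, 141–159.

[14] T. Radzik. 1992. Newton's method for fractional combinatorial optimization. In *Proc. FOCS '92*. 659–669.
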